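# One Hinge at a Time: An Elementary Proof of the Duality of Adaptive Dropout and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJeune, Javadi, and Baraniuk showed that, in linear regression, adaptive dropout is dual to regularization by penalties that are concave in the squared weights. Their proof rests on the Fenchel–Moreau theorem. We give a self-contained proof that replaces it with a comparison of two slopes along a line segment. The same comparison yields the dual function, a minimizing dropout update, and uniqueness, with no appeal to separation, compactness, or differentiation. It also covers the $\ell_0$ and hard thresholding penalties, which the original argument excludes. We make explicit the conditions that the original statement leaves implicit, and we show that they are necessary.

## 1 Introduction

A sparse model can be trained by adding a penalty $\lambda\Omega(w)$ to the loss $\mathcal L(w)$, or by randomly masking the weights at rates that adapt during training. LeJeune, Javadi, and Baraniuk [1, Theorem 1] connected these approaches for least squares. If the masking rates minimize a joint objective with a cost $f$ on the rates, then eliminating them leaves a *subquadratic* penalty, meaning one that is concave in the squared weights. Conversely, a subquadratic penalty comes from an essentially unique convex $f$.

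The representation behind this result, known as the "$\eta$-trick," has a long history. Scalar versions appear in Geman and Reynolds [2] and Palmer et al. [3], and Bach et al. [4] treat norms. Closest to [1] is the theorem of Poon and Peyré [5, Theorem 1], which uses conjugation to represent finite, upper semicontinuous penalties as infima. The underlying convex analysis is that of monotone conjugates [6, Section 12], which Chen and Xia [7] extend to more general cones.

The proof in [1] is brief because the Fenchel–Moreau theorem does the work. The standard proof of that theorem first establishes a separation theorem, applies it to an epigraph, and then deals with vertical hyperplanes (see, e.g., [8, Section 2.1]). It yields only an infimum. A dropout update must attain that infimum, which takes a further supporting hyperplane argument and care at zero weights.

We replace all of these steps with one observation: a concave function that lies below a sum of *hinges* $K_j(a_j)_+$ also lies below a linear combination of the $a_j$. We prove this in a paragraph. Existence and uniqueness then each follow from one explicit hinge bound.

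The statement in [1] needs two qualifications. A real-valued $\Omega$ must be bounded below, and the convex $f$ is unique only once it is required to be nondecreasing and lower semicontinuous. Section 4 shows that the statement is false without them. Appendix A treats penalties that take the value $-\infty$.

## 2 Background

**Notation.** We write $\mathbb R_+=[0,\infty)$ and $(a)_+=\max\{a,0\}$, and $\mathbf 1$ is the all-ones vector. The symbol $\odot$ marks element-wise products and powers. Inequalities and monotonicity are coordinatewise. We use $1/0=\infty$, $1/\infty=0$, and $0\cdot\infty=0$, and we form convex combinations in $[0,\infty]^d$ with this arithmetic. We abbreviate "lower semicontinuous" to "lsc."

### 2.1 Dropout as a Quadratic Penalty

Let $\lambda>0$ and $\mathcal L(w)=\frac1{2n}\|y-Xw\|_2^2$, where $X\in\mathbb R^{n\times d}$ is *standardized*: each column has squared norm $n$. Dropout multiplies the weights by independent masks with $\mathbb E s_j=1$ and $\mathbb E s_j^2=1/\alpha_j$. As in [1], we parameterize the rates by $\eta\in[0,\infty]^d$ through

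$$\operatorname{Var}(s_j)=1/\alpha_j-1=\lambda/\eta_j .$$

Given $f:[0,\infty]^d\to(-\infty,\infty]$, the adaptive dropout objective is

$$\mathcal J(w,\eta)=\mathbb E\,\mathcal L(s\odot w)+\frac\lambda2 f(\eta).$$

A constraint $\eta\in\mathcal H$ is encoded by setting $f=\infty$ outside $\mathcal H$. When we expand the square in the variables $s_j-1$, the linear and mixed terms have mean zero. Hence

$$\mathcal J(w,\eta)=\mathcal L(w)+\frac\lambda2\Big(\sum_j\frac{w_j^2}{\eta_j}+f(\eta)\Big). \tag{1}$$

This identity is well known [9]. At $\eta_j=0$, where the variance is infinite, it is read with the conventions above.

### 2.2 The Candidate Dual Function

Substitute $u=w^{\odot2}$, $t=\eta^{\odot-1}$, $g(u)=2\Omega(w)$, and $h(t)=f(\eta)$. By (1), the identity $\min_\eta\mathcal J=\mathcal L+\lambda\Omega$ becomes

$$g(u)=\min_{t\in[0,\infty]^d}\big(u^\top t+h(t)\big)\qquad\text{for all }u\in\mathbb R_+^d. \tag{2}$$

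Concavity of $\Omega$ in $w^{\odot2}$ means concavity of $g$. Convexity of $f$ in $-\eta^{\odot-1}$ means convexity of $h$. Also, $f$ is nondecreasing and lsc exactly when $h$ is nonincreasing and lsc.

For $g$ bounded below, the usual conjugate formula suggests the candidate

$$h_\star(t)=\sup\big\{r-z^\top t\;:\;z\in\mathbb R_+^d,\ r\in\mathbb R,\ r\le g(z)\big\}. \tag{3}$$

Each map $t\mapsto r-z^\top t$ is continuous into $[-\infty,\infty)$, is nonincreasing, and preserves convex combinations. So $h_\star$ is lsc, nonincreasing, and convex. Taking $z=0$ gives $h_\star\ge g(0)>-\infty$. By its definition, $h_\star$ is the least function satisfying

$$g(u)\le u^\top t+h_\star(t)\qquad\text{for all }u,t. \tag{4}$$

In particular, $h_\star\le h$ whenever $h$ satisfies (2).

### 2.3 Straightening Hinges

Our only tool is the following lemma. It is a special case of classical minimax theorems, and in optimization terms it says that an exact penalty yields multipliers [10]. The slope comparison in its proof goes back to Helly's one-dimensional extension step [11]. Treating one term at a time follows the pattern of Kneser's minimax proof [12]. Borwein [13] gives a related direct construction of subgradients.

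**Lemma 1.** *Let $C\subseteq[0,\infty]^d$ be convex, $\varphi:C\to\mathbb R$ concave, $a_1,\dots,a_m:C\to\mathbb R$ affine, and $K_1,\dots,K_m\in\mathbb R_+$. If $\varphi\le\sum_jK_j(a_j)_+$ on $C$, then $\varphi\le\sum_jp_ja_j$ on $C$ for some $p_j\in[0,K_j]$.*

*Proof.* Suppose first that there is one hinge, so $\varphi\le K(a)_+$. Set

$$p=\sup\Big(\{0\}\cup\big\{\varphi(x)/a(x):a(x)>0\big\}\Big)\in[0,K].$$

Then $\varphi\le pa$ wherever $a\ge0$. Now let $a(z)<0$. Since $\varphi(z)\le0$, we have $\varphi(z)/a(z)\ge0$. For any $x$ with $a(x)>0$, average $x$ and $z$ with weights proportional to $-a(z)$ and $a(x)$. At the resulting point $a=0$, and so $\varphi\le0$. Concavity gives

$$-a(z)\varphi(x)+a(x)\varphi(z)\le0,\qquad\text{that is,}\qquad\frac{\varphi(x)}{a(x)}\le\frac{\varphi(z)}{a(z)}.$$

Thus $p\le\varphi(z)/a(z)$, which means $\varphi(z)\le pa(z)$.

For several hinges, apply this case for $j=1,\dots,m$ in turn to

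$$\varphi-\sum_{i<j}p_ia_i-\sum_{i>j}K_i(a_i)_+ .$$

This function is concave. It is at most $K_j(a_j)_+$ by the hypothesis when $j=1$, and by the previous step otherwise. ∎

## 3 Duality as a Pair of Hinge Bounds

We can now prove the duality theorem. Parts (a) and (b) are the two directions of the equivalence in [1], and parts (a) and (c) contain its two uniqueness claims.

**Theorem 2.** *Let $\mathcal L$ be the least squares loss for standardized data, let $\lambda>0$, and consider the identity*

$$\min_\eta\mathcal J(w,\eta)=\mathcal L(w)+\lambda\Omega(w)\qquad\text{for all }w\in\mathbb R^d. \tag{5}$$

*(a) If $f$ is such that $\mathcal J(w,\cdot)$ has a minimizer $\widehat\eta(w)$ for every $w$, then exactly one $\Omega$ satisfies (5). It is bounded below and concave in $w^{\odot2}$.*

*(b) Conversely, let $\Omega:\mathbb R^d\to(-\infty,\infty]$ be bounded below and concave in $w^{\odot2}$. Then (5) holds, with a minimizer $\widehat\eta(w)$ for every $w$, for a function $f=f_\star$ that is convex in $-\eta^{\odot-1}$, nondecreasing, and lsc.*

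*(c) For this $\Omega$, no other $f$ with these three properties satisfies (5). More generally, if $f$ is convex in $-\eta^{\odot-1}$ and satisfies (5), then $f_\star$ is the largest nondecreasing lsc function below $f$.*

*Proof.* We work with the equivalent form (2).

**(a)** Equation (2) determines $g$. Each map $u\mapsto u^\top t+h(t)$ preserves convex combinations, so their minimum is concave. Also $g\ge g(0)=\min h>-\infty$.

**(b)** We take $f_\star(\eta)=h_\star(\eta^{\odot-1})$. By Section 2.2, it remains to find, for each $u$, a $t$ giving equality in (4).

First, $g$ is nondecreasing. Indeed, let $b\in\mathbb R$ be a lower bound for $g$, and let $z\le z'$. For $\theta\in(0,1)$, the point $z'$ is a convex combination of $z$ and $z+(z'-z)/\theta\in\mathbb R_+^d$, so $g(z')\ge(1-\theta)g(z)+\theta b$. Now let $\theta\downarrow0$.

Fix $u$. If $g(u)=\infty$, every $t$ gives equality in (4), so assume $g(u)<\infty$. Let $I=\{j:u_j>0\}$, and let $C$ be the set of $z\in\mathbb R_+^d$ that vanish off $I$. For $z\in C$, put $\delta=\sum_{j\in I}(z_j-u_j)_+/u_j$. Then $z/(1+\delta)\le u$, so

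$$g(u)\ge g\Big(\frac z{1+\delta}\Big)\ge\frac{g(z)+\delta g(0)}{1+\delta}.$$

Hence $g$ is finite on $C$ and satisfies the first hinge bound,

$$g(z)-g(u)\le\sum_{j\in I}\frac{g(u)-g(0)}{u_j}\,(z_j-u_j)_+ . \tag{6}$$

Lemma 1 provides $t_j\in\mathbb R_+$, $j\in I$, with $g(z)-g(u)\le\sum_{j\in I}t_j(z_j-u_j)$ on $C$. Set $t_j=\infty$ off $I$. Then every $z\notin C$ contributes $-\infty$ to (3), and every $z\in C$ contributes at most $g(u)-u^\top t$. This is equality in (4), so $\widehat\eta(w)=t^{\odot-1}$ is a minimizer.

**(c)** Let $h$ be convex and satisfy (2). We know that $h_\star$ is a nonincreasing lsc function below $h$. Let $k$ be any such function. We show that $k\le h_\star$, and uniqueness is then the case $k=h$.

Fix $t$ and a real $c<k(t)$. Since $k$ is lsc, $k(t+\varepsilon\mathbf 1)>c$ for some $\varepsilon>0$. Therefore $h(z)\ge k(z)>c$ whenever $z\le t+\varepsilon\mathbf 1$. Choose a real $b\le\min\{c,g(0)\}$, so that $h\ge b$ everywhere by (2).

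Let $I=\{j:t_j<\infty\}$. On the convex set $C=\{z:h(z)<\infty\text{ and }z_j<\infty\text{ for all }j\in I\}$ we have the second hinge bound,

$$c-h(z)\le\frac{c-b}{\varepsilon}\sum_{j\in I}(z_j-t_j)_+ . \tag{7}$$

Indeed, either $z\le t+\varepsilon\mathbf 1$ and the left side is negative, or the sum exceeds $\varepsilon$ and the right side is at least $c-b$.

Lemma 1 provides $p_j\in\mathbb R_+$ with $c-h(z)\le\sum_{j\in I}p_j(z_j-t_j)$ on $C$. For $\delta>0$, set $u_j=p_j+\delta$ on $I$ and $u_j=0$ off $I$. Then

$$u^\top z+h(z)\ge r:=c+\sum_{j\in I}p_jt_j$$

for $z\in C$, and the left side is infinite for $z\notin C$. So $g(u)\ge r$ by (2), and (3) gives

$$h_\star(t)\ge r-u^\top t=c-\delta\sum_{j\in I}t_j .$$

Letting $\delta\downarrow0$ and $c\uparrow k(t)$ completes the proof. ∎

The theorem also respects an update rule that is given in advance. If $\widehat\eta$ minimizes $\mathcal J$ for some $f$, convex or not, then it also minimizes $\mathcal J$ for the corresponding $f_\star$. This is because $f_\star\le f$ and the two minima agree.

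## 4 Several Penalties and Their Dual Functions

### 4.1 Penalties of the Support

The proof places no continuity requirement on $\Omega$. Consider $\Omega(w)=F(\operatorname{supp}w)$, where $F$ is a nondecreasing set function with values in $(-\infty,\infty]$. A convex combination of two nonnegative vectors with positive weights is supported on the union of their supports. Thus $\Omega$ is concave in $w^{\odot2}$, and Theorem 2 applies.

Only vectors $z$ supported in $\operatorname{supp}\eta$ contribute to (3), and we can shrink them toward zero without changing $g(z)$. Therefore

$$f_\star(\eta)=2F(\operatorname{supp}\eta).$$

For the $\ell_0$ penalty this is $2\|\eta\|_0$. For hard thresholding at level $k$, it is $0$ when $\|\eta\|_0\le k$ and $\infty$ otherwise. Both formulas appear in [1], where these penalties are excluded from the theorem and handled by separate computations.

### 4.2 Necessity of the Conditions

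Three examples with $d=1$ show that the conditions in Theorem 2 cannot be dropped.

**Lower bound.** The penalty $\Omega(w)=-w^2$ is concave in $w^2$ but has no dual function, since (2) forces $\Omega\ge\Omega(0)$. For the same reason, no real-valued penalty that is unbounded below has one.

**Monotonicity.** Both $f(\eta)=0$ and $f(\eta)=1/\eta$ are lsc and convex in $-1/\eta$. Both yield $\Omega=0$, with minimizer $\widehat\eta=\infty$.

**Semicontinuity.** Let $h(t)=-\min\{\sqrt t,1\}$. For every $u$, the minimum in (2) is negative and is attained at some $t>0$. Raising $h(0)$ from $0$ to $1$ therefore gives a second convex nonincreasing function with the same penalty.

The last two conditions are implicit in the appeal to Fenchel–Moreau in [1]. That theorem identifies a function only among lsc convex functions, and a conjugate whose domain lies in the orthant forces monotonicity.

## 5 Discussion

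Both nontrivial parts of the duality come from Lemma 1. Bound (6) uses a single chord from the origin, and it produces the minimizer directly, with no intermediate infimum formula. Bound (7) holds whether $t$ lies inside the domain of $h$, on its boundary, or outside it. Since the lemma always returns finite slopes, the vertical hyperplane case never arises.

The duality itself is due to [1], and the ingredients of Lemma 1 are classical. Our contribution is the reduction to the two hinge bounds, together with the treatment of zero and infinite values of $\eta$. As in [1], the exact connection to dropout depends on the squared loss, which enters only through (1).

## Appendix A: Penalties Taking the Value $-\infty$

The Fenchel–Moreau argument also applies to penalties such as $\sum_j\log|w_j|$, for which it gives an infimum over finite $t$. Lemma 1 recovers this case as well. Nothing in this appendix is needed for Theorem 2.

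**Proposition 3.** *Let $g:\mathbb R_+^d\to[-\infty,\infty)$ be concave, nondecreasing, upper semicontinuous, and not identically $-\infty$. Then the restriction of (3) to $\mathbb R_+^d$ is the unique convex, nonincreasing, lsc function $h:\mathbb R_+^d\to(-\infty,\infty]$ satisfying*

$$g(u)=\inf_{t\in\mathbb R_+^d}\big(u^\top t+h(t)\big)\qquad\text{for all }u\in\mathbb R_+^d. \tag{8}$$

*Conversely, every infimum of this form is concave, nondecreasing, and upper semicontinuous.*

*Proof.* The converse holds because infima preserve all three properties.

Let $\varphi:\mathbb R_+^d\to[-\infty,\infty)$ have these properties, and fix $x$ and a real $c>\varphi(x)$. The function $\psi(m)=\varphi(x+m\mathbf 1)-c$ on $\mathbb R_+$ is negative on some interval $[0,\varepsilon]$ with $\varepsilon>0$. It is concave and nondecreasing, so extending a chord gives $\psi(m)\le A+Bm$ for some $A,B\ge0$. (This is trivial if $\psi\equiv-\infty$.) Hence $\psi(m)\le Km$ with $K=A/\varepsilon+B$.

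By monotonicity, $\varphi(z)-c\le K\sum_j(z_j-x_j)_+$. Lemma 1, applied on $\{\varphi>-\infty\}$, gives $p\in\mathbb R_+^d$ with

$$\varphi(z)\le c+p^\top(z-x)\qquad\text{for all }z.$$

Taking $\varphi=g$ and $x=u$ gives $u^\top p+h_\star(p)\le c$. Since $c>g(u)$ is arbitrary and (4) still holds for finite $t$, the function $h_\star$ satisfies (8).

If $h$ is any function as in the statement, then $h_\star\le h$ by (3). Taking $\varphi=-h$ and $x=t$ gives $g(p)\ge p^\top t-c$, and so $h_\star(t)\ge-c$. Since $c>-h(t)$ is arbitrary, $h_\star=h$. ∎

**Attainment.** Allow infinite entries of $t$ again, with the convention $\infty-\infty=\infty$, so that (4) remains valid. Define $I$ and $C$ as in the proof of Theorem 2(b).

Suppose $g(\theta u)>-\infty$ for some $\theta\in[0,1)$. For $z\in C$, put $\delta=\sum_{j\in I}(z_j-u_j)_+/((1-\theta)u_j)$. Then $(z+\delta\theta u)/(1+\delta)\le u$, which gives the hinge bound $g(z)-g(u)\le\delta\,(g(u)-g(\theta u))$. Lemma 1 on $C\cap\{g>-\infty\}$ now produces a minimizer as before. If instead $g=-\infty$ on all of $C$, take $t_j=0$ on $I$ and $t_j=\infty$ off $I$. Then $u^\top t+h_\star(t)=-\infty=g(u)$.

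These two cases cover $\sum_j\log|w_j|$ at every $w$. Some such condition is needed once $-\infty$ is allowed. For example, let $g(u)=\sqrt{u-1}$ for $u\ge1$ and $g(u)=-\infty$ otherwise. Then $t+h_\star(t)=1/(4t)>g(1)$ for every finite $t$, and $t=\infty$ gives the value $\infty$. Every dual function lies above $h_\star$, so none attains the minimum at $u=1$.
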